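# The quadratic cost of over-parameterisation in online learning of sigmoidal soft committee machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldt, Advani, Saxe, Krzakala and Zdeborová found that the final error of online SGD in a soft committee machine grows linearly with the number $K$ of hidden units. A smaller learning rate compensates, but requires more data. We determine how far this remedy can go. We consider erf units with unit output weights, Gaussian inputs of dimension $N$, a fixed orthonormal teacher and no weight decay. The initial weights are independent Gaussians of at most the standard variance, $K$ is large and fixed, and $N\to\infty$. For every learning-rate schedule with values in $[0,1]$, however adaptive, the area under the learning curve reaches $cK^2N\log N$ before the student beats the best linear predictor by a fixed margin. For rates at most $1/K$, the same bound holds for the number of samples. Neither bound needs label noise. For a teacher with one unit, an explicit schedule started from small weights attains both bounds up to a constant.

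## 1 Introduction

A network that is wider than its task requires can pay for its spare units in accuracy or in data. Goldt et al. [1] calculated the first cost for a student with $K$ hidden units learning online from a teacher with $M$ units. At small learning rate $\eta$ and noise variance $\sigma^2$, their fixed point has an excess generalisation error of order $\eta\sigma^2(K-M)$. The choice $\eta=1/K$ keeps this error bounded. They pointed out that it also lengthens training, and left the trade-off unquantified.

One might guess that dividing the learning rate by $K$ multiplies the amount of data by $K$, and that a well-designed schedule does better still. For linear units the rescaling is free, because the sum of the weight vectors sees only the product $\eta K$. Here we ask what the best schedule achieves with sigmoidal units.

**Main contributions.** In the setting of the abstract, we prove that every schedule with values in $[0,1]$ accumulates a generalisation error
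$$\sum_\mu \epsilon_g(w^\mu)\ \ge\ c\,K^2N\log N \tag{1}$$
before it improves on linear regression by a fixed margin. Schedules bounded by $1/K$ need this many samples. For $M=1$ and small initial weights, we construct a schedule that reaches any fixed accuracy at a cost of the same order. A student with one unit learns that teacher from $O(N)$ samples, so the factor $K^2\log N$ is due entirely to over-parameterisation.

The delay is a symmetric plateau, a phenomenon going back to Biehl and Schwarze [2] and Saad and Solla [3]. Its logarithmic dependence on the initial asymmetry was described in [4]. For matched networks, $K=M$, linearisation at the plateau predicts a length of order $K/\eta$ [3]. Learning rates were optimised in [5, 6], and matched networks of extensive width were studied in [7]. In our result the teacher stays fixed as $K$ grows, and the schedule is free to drive the student far from any fixed point.

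Other studies of surplus units find different effects. If the student's output is divided by $K$, rescaling $\eta$ absorbs the dependence of the plateau on the width, to first order in $\eta$ [8]. For a quadratic target, width improves the escape time by a constant factor [9]. For one ReLU neuron, surplus units slow the final convergence of population gradient descent [10]. The lower bounds of [11, 12] rest on the target's information exponent, which equals one here and so does not account for (1).

Sec. 2 describes the model, Sec. 3 states the results and Sec. 4 discusses their scope. The proofs are in the appendices.

## 2 Setup

### 2.1 A narrow teacher supplies the data

We use the model of [1], with the factor $1/\sqrt N$ absorbed into the weights. The inputs are $x\sim\mathcal N(0,I_N)$, the teacher's vectors $B_1,\dots,B_M$ are orthonormal, and $g(t)=\operatorname{erf}(t/\sqrt2)$. The label is $\sum_j g(\nu_j)+\zeta$, where $\nu_j=B_j\cdot x$ and $\zeta\sim\mathcal N(0,\sigma^2)$ is independent of $x$.

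The student has fields $\lambda_k=w_k\cdot x$ for $k\le K$. Writing $\langle\cdot\rangle$ for the average over a fresh sample, we put
$$\Delta=\sum_{k=1}^K g(\lambda_k)-\sum_{j=1}^M g(\nu_j),\qquad \epsilon_g=\tfrac12\langle\Delta^2\rangle .$$
The best linear predictor has error $\epsilon_{\rm lin}=M\left(\frac16-\frac1{2\pi}\right)$.

### 2.2 The learning rate may depend on the whole past

The initial vectors are independent with law $\mathcal N(0,q_0I_N/N)$, where $q_0\in[0,1]$ may depend on $N$. The standard choice is $q_0=1$. Each step uses a fresh sample:
$$w_k^{\mu+1}=w_k^\mu-\frac{\eta_\mu}{N}\,r_k\,x^\mu,\qquad r_k=(\Delta-\zeta)\,g'(\lambda_k). \tag{2}$$
A *schedule* chooses $\eta_\mu\in[0,1]$ as any measurable function of the teacher, the initial weights and the samples seen before step $\mu$.

For a target error $\bar\epsilon$, we define the number of samples and the area under the learning curve by
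$$P(\bar\epsilon)=\inf\{\mu:\epsilon_g(w^\mu)\le\bar\epsilon\},\qquad A(\bar\epsilon)=\sum_{\mu<P(\bar\epsilon)}\epsilon_g(w^\mu).$$
The area is the cumulative excess prediction risk of the online learner.

### 2.3 Order parameters describe the drift

Let $R_{kj}=w_k\cdot B_j$, $Q_{kl}=w_k\cdot w_l$ and $\Pi=Q-RR^\top\succeq0$. Then $\xi=\lambda-R\nu$ has law $\mathcal N(0,\Pi)$ and is independent of $\nu$. In the time $\alpha=\mu/N$, the equations of motion [1–3] for the state $m=(R,\Pi)$ read
$$R'=-\eta\langle r\nu^\top\rangle,\qquad \Pi'=-\eta\langle r\xi^\top+\xi r^\top\rangle+\eta^2\langle rr^\top\rangle . \tag{3}$$
We abbreviate them as $m'=F(m,\eta)$. They were justified on bounded time intervals in [13], whereas we need times of order $\log N$. We call a state *symmetric* if it is invariant under permutations of the student's units.

## 3 The cost of width under an arbitrary schedule

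### 3.1 Every schedule pays quadratically

**Theorem 1.** *Fix $M\ge1$ and $\sigma\ge0$. There is $c=c(M,\sigma)>0$ with the following property. Let $0<\bar\epsilon<\epsilon_{\rm lin}$ and fix $K\ge K_0(M,\sigma,\bar\epsilon)$. For every $q_0\in[0,1]$ and every schedule with values in $[0,1]$, with probability tending to one as $N\to\infty$:*

*(a) $A(\bar\epsilon)\ge cK^2N\log N$;*

*(b) if $\eta_\mu\le1/K$ for all $\mu$, then also $P(\bar\epsilon)\ge cK^2N\log N$.*

#### Discussion

The following picture motivates the proof. A wide student first fits the linear part of the teacher by giving each unit an overlap of order $1/K$ with it. Since $g''(0)=0$, differences between the units then grow at a rate of only $\eta/K$. The collective linear mode has curvature of order $K$, which limits $\eta$ to order $1/K$. An initial asymmetry of size $N^{-1/2}$ therefore needs a time of order $K^2\log N$ to become visible.

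A schedule could try to evade this argument with bursts of large steps that destabilise the linear mode or saturate the units. Appendix B shows that, whatever the schedule does, the logarithm of the amplification of the asymmetry is at most
$$\frac{C}{K^2}\int\epsilon_g\,d\alpha+o(\log N).$$
Faster symmetry breaking must therefore be paid for with a proportionally larger error.

We measure asymmetry in the Bures–Wasserstein metric [14]. We control large steps through the balance equation for the weight norm, whose stationary form is a known fluctuation–dissipation relation [15].

### 3.2 A three-stage schedule attains the bound

Let $\tau=N^{-1}\sum_{\mu'<\mu}\eta_{\mu'}$ be the integrated learning rate. Let $V=\sum_k|w_k-\bar w|^2$ be the spread of the units about their mean $\bar w$. The schedule is:

1. Use $\eta=(\log N)^{-1/2}$ until $\tau\ge\log\log N$.
2. Use $\eta=\gamma/K$ until $V\ge1/\log N$.
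3. Use $\eta=(\log N)^{-1/2}$ from then on.

It needs no knowledge of the teacher.

**Theorem 2.** *Let $M=1$ and $\sigma\ge0$. There are $\gamma\in(0,1]$, $C$ and $K_0$, depending only on $\sigma$, with the following property. Fix $K\ge K_0$ and $\bar\epsilon>0$, and run this schedule with $q_0=N^{-2}$. With probability tending to one as $N\to\infty$,*
$$P(\bar\epsilon)\le CK^2N\log N\qquad\text{and}\qquad A(\bar\epsilon)\le CK^2N\log N .$$

#### Discussion

For large $N$ this schedule is bounded by $1/K$. Both parts of Theorem 1 are therefore sharp in $K$ and in $N$.

For comparison, take $K=M=1$. Gradient flow gives
$$\frac{d}{d\tau}|w-B|^2=-2\big\langle(g(\lambda)-g(\nu))\,g'(\lambda)\,(\lambda-\nu)\big\rangle,$$
which is negative unless $w=B$. By Lemma 1 below and Gronwall's inequality, a small constant rate then reaches any fixed accuracy in $O(N)$ steps.

## 4 Discussion

### 4.1 The cost persists without label noise

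The excess error $\eta\sigma^2(K-M)$ of [1] vanishes for a noiseless teacher and can be reduced by lowering $\eta$. The cost (1) survives both changes. It also separates linear from sigmoidal units, whose final errors scale alike in [1].

### 4.2 What the theorems leave open

For schedules that exceed $1/K$, we bound the area but not the number of samples alone. A schedule that succeeded with $O(KN\log N)$ samples would need an average error of order at least $K$, which is the order of the error of an untrained student with $q_0=1$. We do not know whether such a schedule exists.

The matching upper bound is proved only for $M=1$ and small initial weights. We do not treat weight decay, trained output weights, or widths that grow with $N$.

## 5 Concluding perspectives

In a sigmoidal soft committee machine, tuning the learning rate cannot remove the cost of over-parameterisation. For a single teacher unit and any fixed target below $\epsilon_{\rm lin}$, the least area over all schedules and initial variances considered here is of order $K^2N\log N$. The obstruction is that independently initialised units are almost interchangeable in high dimension. Avoiding it requires a change beyond the common learning rate, such as a different output normalisation or an initialisation that distinguishes the units.

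---

# APPENDICES

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$ and $\sigma$. A subscript $K$ allows dependence on $K$. So do error terms that are expressed through $N$, including $o(\cdot)$. We always take $K$ large and then $N$ large, and we write $\epsilon=\epsilon_g$.

## A Reduction to a perturbed differential equation

### A.1 Gaussian averages

Put $u(w)=w/\sqrt{1+|w|^2}$, $u_k=u(w_k)$, $b_j=B_j/\sqrt2$ and $\psi(t)=(1-t^2)^{-1/2}$. We use the standard identity [2, 3]
$$\langle g(w\cdot x)\,g(\tilde w\cdot x)\rangle=\tfrac2\pi\arcsin\big(u(w)\cdot u(\tilde w)\big).$$
Write $\arcsin t=\sum_{i\text{ odd}}c_it^i$, with $c_1=1$ and $c_i>0$. Setting $T_i=\sum_ku_k^{\otimes i}$ and $T_i^*=\sum_jb_j^{\otimes i}$, we get
$$\pi\epsilon=\sum_{i\text{ odd}}c_i|T_i-T_i^*|^2. \tag{4}$$

Let $n_k=1+Q_{kk}$ and $G_k=\sum_l\psi(u_k\cdot u_l)u_l-\sum_j\psi(u_k\cdot b_j)b_j$. Differentiate $w\mapsto\langle\Delta\, g(w\cdot x)\rangle$ at $w_k$, with $\Delta$ held fixed. For a vector $h$ and $\tilde h=h-(u_k\cdot h)u_k$, this gives
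$$\langle r_kx\rangle=\frac{2}{\pi\sqrt{n_k}}\big(G_k-(G_k\cdot u_k)u_k\big),\qquad \langle r_k\lambda_k\rangle=\frac{2\,G_k\cdot u_k}{\pi n_k}, \tag{5}$$
$$\begin{aligned}\frac{\pi n_k}{2}\langle\Delta g''(\lambda_k)(h\cdot x)^2\rangle={}&\sum_l\psi'(u_k\cdot u_l)(u_l\cdot\tilde h)^2-\sum_j\psi'(u_k\cdot b_j)(b_j\cdot\tilde h)^2\\&-2(G_k\cdot h)(u_k\cdot h)+(G_k\cdot u_k)\big(3(u_k\cdot h)^2-|h|^2\big).\end{aligned} \tag{6}$$
Finally, let $J=\sum_i ic_i|T_i-T_i^*|^2\ge\pi\epsilon$. Since $\sum_iic_i|T_i^*|^2\le C$,
$$\sum_kG_k\cdot u_k=\sum_iic_i\,T_i\cdot(T_i-T_i^*)\ge0.9\,J-C. \tag{7}$$

### A.2 Removing the martingale

**Lemma 1.** *With probability tending to one, uniformly over schedules, there is a Lipschitz path of states $m(\alpha)$, $0\le\alpha\le\log^2N$, that lies within $N^{-0.48}$ of the SGD state at step $\lfloor\alpha N\rfloor$ and satisfies*
$$m'=F(m,\eta_{\lfloor\alpha N\rfloor})+O(N^{-0.48}),\qquad Q_{kk}\le C_K(1+\alpha)^{2/3}.$$

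*Proof.* By Gaussian integration by parts, $F$ is a polynomial in $m$ whose coefficients are averages of functions of $(\lambda,\nu)$ with bounded derivatives of all orders. Differentiating such an average in the covariance gives an average of second derivatives. Hence $F$ and its first two derivatives grow at most polynomially on the convex set $\{\Pi\succeq0\}$, and the same holds for $\epsilon$.

Since $|\Delta|\le K+M$, the drift of $Q_{kk}$ obeys
$$-2\eta\langle r_k\lambda_k\rangle+\eta^2\langle r_k^2\rangle\le C_K\,\eta\,(1+Q_{kk})^{-1/2}. \tag{8}$$

Stop SGD if some $Q_{kk}$ exceeds $\log^3N$. Until then, an increment of the state has conditional mean $F/N+O(N^{-2})$. For each fixed $p$, its conditional $L^p$ norm is at most $\operatorname{polylog}(N)/N$. By Burkholder's inequality, with probability tending to one the state stays within $N^{-0.49}$ of its initial value plus the integral of $F$. The same argument applies to $Q_{kk}$, so (8) shows that the stop is not reached.

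Define $m(\alpha)$ as the initial value plus this integral, with $N^{-0.49}I$ added to $\Pi$ to keep it positive semidefinite. The derivative bounds give the stated equation, and integrating (8) gives the bound on $Q_{kk}$. ∎

## B Proof of the lower bound

### B.1 Estimates at symmetric states

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_k$, with $k\ge4$, be centred, jointly Gaussian and exchangeable, with variance $Q_{11}$ and covariance $Q_{12}$. Put*
$$\rho_0=\frac{Q_{11}}{1+Q_{11}},\qquad \rho=\frac{Q_{12}}{1+Q_{11}},\qquad \Theta=k\big(\rho_0+(k-1)\rho+\rho_0^3\big).$$
*Then $\phi=\sum_lg(\lambda_l)$ satisfies $c\Theta\le\langle\phi^2\rangle\le\langle\phi^4\rangle^{1/2}\le C\Theta$.*

*Proof.* We have $\langle\phi^2\rangle=\frac{2k}\pi\sum_ic_i(\rho_0^i+(k-1)\rho^i)$ and $\rho\ge-\rho_0/(k-1)$. All terms are nonnegative, and those with $i=1,3$ give the lower bound. For the upper bound, let $q=Q_{11}-Q_{12}$.

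If $\rho\ge0$, write $\lambda_l=\sqrt{Q_{12}}\,y+\sqrt q\,y_l$ with independent standard normals. The conditional mean of $\phi$ given $y$ is $kg\big(y\sqrt{\rho/(1-\rho)}\big)$, whose $L^4$ norm is at most $Ck\sqrt\rho$. The remainder is a sum of conditionally independent centred terms. Its fourth moment is at most $Ck^2\langle g(\lambda_1)^4\rangle\le Ck^2\rho_0^2$.

If $\rho<0$, split the fields into two groups of size at most $2k/3$. Each group's covariance has one eigenvalue in $[q/3,q]$, and the others equal $q$. Its density is therefore at most $\sqrt3$ times that of independent $\mathcal N(0,q)$ variables. For every odd function $f$ it follows that
$$\Big\|\sum_lf(\lambda_l)\Big\|_4\le C\sqrt k\,\|f(\sqrt q\,y)\|_4 .$$
If $Q_{11}\ge1$, take $f=g$. Otherwise take $f(t)=g(t)-g'(0)t$, and use $|f(t)|\le|t|^3$ and $q\le2Q_{11}$. The remaining linear part of $\phi$ is Gaussian with variance at most $C\Theta$. ∎

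At a symmetric state we use $\rho_0,\rho,q,\Theta$ as above with $k=K$, and we set
$$n=1+Q_{11},\qquad U=\sum_ku_k,\qquad a_j=u_1\cdot b_j=\frac{U\cdot b_j}{K},\qquad \bar r=\frac1K\sum_kr_k,\qquad\Gamma=\langle\bar r x\rangle.$$
Thus $\Theta=|U|^2+K\rho_0^3$. Bessel's inequality gives $|\Gamma|^2\le\langle\bar r^2\rangle$.

**Lemma 3.** *At every symmetric state, for every unit $k$ and every vector $h$:*

*(a) $\epsilon\ge\epsilon_{\rm lin}-C/K^2$ and $\epsilon\asymp1+|U|^2+K\rho_0^3$.*

*(b) $|\langle r_k\lambda_k\rangle|\le\dfrac{C\epsilon}{K\sqrt n}$ and $\Gamma=\dfrac{2}{\pi\sqrt n}\Big(U-\sum_jb_j\Big)+O(\epsilon/K)$.*

*(c) $\langle\Delta g''(\lambda_k)(h\cdot x)^2\rangle\ge-\dfrac{C\epsilon}{K\sqrt n}|h|^2-2\sqrt{\rho_0/n}\,|\Gamma\cdot h|\,|h|$.*

*(d) $\langle r_k^2\rangle\asymp\epsilon/\sqrt n$ and $\langle(\Delta-\zeta)^2g''(\lambda_k)^2(h\cdot x)^2\rangle\le C\epsilon|h|^2/\sqrt n$.*

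*Proof.* (a) The first term of (4) gives $|U-\sum_jb_j|^2\le\pi\epsilon$, so $|a_j|\le C\sqrt{1+\epsilon}/K$. Dropping $|T_i|^2$ from the other terms gives
$$\epsilon\ge\epsilon_{\rm lin}-\frac{2K}\pi\sum_j(\arcsin a_j-a_j)\ge\epsilon_{\rm lin}-\frac{C(1+\epsilon)^{3/2}}{K^2}.$$
This proves the first claim, and in particular $\epsilon\ge c$. The second follows from Lemma 2, because the teacher's output is bounded.

(b) Either $0\le\rho\le\min(1,2|U|^2/K^2)$ or $|\rho|\le1/(K-1)$. Hence $|\rho|,|a_j|\le C\sqrt\epsilon/K$. We also have $\psi(\rho)\le\psi(\rho_0)\le\sqrt n$ and $\psi(t)-1\le t^2\psi(t)$. Therefore
$$G_k=U-\sum_jb_j+\beta u_k+O(\sqrt n\,\epsilon/K),\qquad 0\le\beta=\psi(\rho_0)-\psi(\rho)\le\sqrt n\,\rho_0^2. \tag{9}$$
Since $U\cdot u_k=|U|^2/K$ and $|u_k|^2=\rho_0$, part (a) gives $G_k\cdot u_k=O(\sqrt n\,\epsilon/K)$. Both claims now follow from (5).

(c) The first sum in (6) is nonnegative if $\rho\ge0$. If $\rho<0$, it is at least $-C|h|^2/K$, because $|\psi'(\rho)|\le C/K$ and the Gram matrix of the $u_l$ has norm $\rho_0-\rho\le2$. The second sum is $O(\sqrt\epsilon\,|h|^2/K)$.

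In the third term, substitute $G_k=\frac\pi2\sqrt n\,\Gamma+\beta u_k+O(\sqrt n\,\epsilon/K)$ and use $\beta\rho_0\le C\sqrt n\,\epsilon/K$. The fourth term is controlled by the bound on $G_k\cdot u_k$.

(d) Take $k=1$, and tilt the input law by $e^{-\theta\lambda_1^2}$ with $\theta\in\{\frac12,1\}$. This weight has mean $\asymp n^{-1/2}$. Under the normalised law, $x$ is a centred Gaussian with covariance at most $I$. The fields $\lambda_2,\dots,\lambda_K$ remain exchangeable, with the same $q$ and with covariance
$$\tilde Q_{12}=Q_{12}-\frac{2\theta Q_{12}^2}{1+2\theta Q_{11}}=Q_{12}\,\frac{1+2\theta q}{1+2\theta Q_{11}} .$$

We claim that their parameter $\tilde\Theta$ satisfies $1+\tilde\Theta\asymp1+\Theta$.

- If $\rho\ge0$, then $\tilde Q_{12}\asymp\rho(1+q)$. Hence $\tilde\rho\asymp\rho$ and $\tilde\rho_0\asymp\rho+q/(1+q)\asymp\rho_0$.
- If $\rho<0$, every entry of the covariance changes by at most $Q_{11}/(K-1)^2$. Hence $1+\tilde Q_{11}\asymp n$ and $\tilde\rho_0\asymp\rho_0$, while $\tilde Q_{11}+(K-2)\tilde Q_{12}=Q_{11}+(K-1)Q_{12}+O(Q_{11}/K)$.

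The claim follows in both cases. Unit 1 and the teacher have bounded outputs. Under the tilted law, Lemma 2 therefore gives $\langle(\Delta-\zeta)^4\rangle^{1/2}\le C\epsilon$ and $\langle\Delta^2\rangle\ge c\epsilon-C$.

The upper bounds follow from Cauchy–Schwarz and $g''(t)^2\le Ce^{-t^2/2}$. The lower bound follows when $\epsilon$ exceeds a large constant. Otherwise $Q_{11}\le CK^{-1/3}$ by (a), and under the original law
$$\langle\Delta^2e^{-\lambda_1^2}\rangle\ge2\epsilon-\langle\Delta^2\lambda_1^2\rangle\ge2\epsilon-C\epsilon\, Q_{11}\ge\epsilon. \qquad∎$$

### B.2 The growth rate of an asymmetry

For a symmetric state and a learning rate $\eta$, define
$$\omega=\frac{\epsilon}{K^2}+\frac{\eta^2\epsilon}{\sqrt n}+\frac\eta n\sum_j\big|Ka_j-\tfrac12\big| .$$
Note that $\eta\epsilon/(K\sqrt n)\le\omega$.

Suppose $q>0$. Let $z=(\delta R,\delta\Pi)$ be a perturbation that changes sign when units 1 and 2 are exchanged. With $v=(1,-1,0,\dots,0)^\top/\sqrt2$, we have $\Pi v=qv$ and $\delta\Pi=vy^\top+yv^\top$ for some $y\perp v$. Put $t=(\Pi+qI)^{-1}y$ and $S=vt^\top+tv^\top$. Then $t\perp v$ and $\delta\Pi=S\Pi+\Pi S$. Define
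$$\|z\|^2=|\delta R|^2+\operatorname{tr}(S\Pi S)=|\delta R|^2+y^\top(\Pi+qI)^{-1}y .$$
In terms of Frobenius norms,
$$\frac{|z|^2}{C_Kn}\le\|z\|^2\le\Big(1+\frac1q\Big)|z|^2,\qquad |S|^2\le\frac{2\|z\|^2}{q}. \tag{10}$$

**Lemma 4.** *If $\eta\le1$, the symmetric state moves by $m'=F(m,\eta)$, and $z'=D_mF(m,\eta)z$, then $(\|z\|^2)'\le C\omega\|z\|^2$.*

*Proof.* Let $\delta\lambda=\delta R\,\nu+S\xi$ and write $\delta\lambda_k=h_k\cdot x$, so that $\sum_k|h_k|^2=\|z\|^2$. The fields $\lambda+s\,\delta\lambda$ have the state $(R+s\,\delta R,\ (I+sS)\Pi(I+sS))$, whose derivative at $s=0$ is $z$. We may therefore compute $z'$ by differentiating (3) along this family. Writing $\mathbf g'=(g'(\lambda_k))_k$, the variations are
$$\delta\Delta=\mathbf g'\cdot\delta\lambda,\qquad\delta r_k=\delta\Delta\,g'(\lambda_k)+(\Delta-\zeta)g''(\lambda_k)\,\delta\lambda_k .$$

Differentiating $\delta\Pi=S\Pi+\Pi S$ in time gives $(\operatorname{tr}S\Pi S)'=\operatorname{tr}(S\,\delta\Pi')-\operatorname{tr}(S\Pi'S)$. By (3),
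$$\begin{aligned}(|\delta R|^2)'&=-2\eta\langle\delta r\cdot\delta R\,\nu\rangle,\\ \operatorname{tr}(S\,\delta\Pi')&=-2\eta\langle\delta r\cdot S\xi\rangle-2\eta\langle Sr\cdot S\xi\rangle+2\eta^2\langle\delta r\cdot Sr\rangle,\\ \operatorname{tr}(S\Pi'S)&=-2\eta\langle Sr\cdot S\xi\rangle+\eta^2\langle|Sr|^2\rangle .\end{aligned}$$
With $E=\eta^2\langle|Sr|^2\rangle$, we obtain
$$(\|z\|^2)'=-2\eta\langle\delta\Delta^2\rangle-E+I_1+I_2+I_3, \tag{11}$$
where
$$\begin{aligned}I_1&=2\eta^2\langle\delta\Delta\ \mathbf g'\cdot Sr\rangle,\\ I_2&=2\eta^2\sum_k\langle(\Delta-\zeta)g''(\lambda_k)\,\delta\lambda_k\,(Sr)_k\rangle,\\ I_3&=-2\eta\sum_k\langle\Delta g''(\lambda_k)\,\delta\lambda_k^2\rangle .\end{aligned}$$

*The term $I_1$.* Since $r$ is parallel to $\mathbf g'$, we have $\mathbf g'\cdot Sr=2(v\cdot\mathbf g')(t\cdot r)$. Moreover $|v\cdot\mathbf g'|\le1/\sqrt\pi$ and $|t\cdot r|\le|Sr|$. Hence
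$$I_1\le2\eta\langle\delta\Delta^2\rangle+\tfrac{2\eta}\pi E\le2\eta\langle\delta\Delta^2\rangle+\tfrac23E .$$

*The term $I_2$.* Young's inequality and Lemma 3(d) give $I_2\le\frac16E+C\omega\|z\|^2$.

*The term $I_3$.* By Lemma 3(c),
$$I_3\le C\omega\|z\|^2+\frac{4\eta}{\sqrt n}\sum_k|\Gamma\cdot h_k|\,|h_k| .$$
Split $\Gamma$ into its projection on the teacher's span and the remainder $\Gamma_\perp$. By Lemma 3(b),
$$\Gamma\cdot B_j=\frac{2\sqrt2}{\pi\sqrt n}\big(Ka_j-\tfrac12\big)+O(\epsilon/K), \tag{12}$$
so the projection contributes at most $C\omega\|z\|^2$.

By symmetry, $\Gamma_\perp\cdot w_l$ does not depend on $l$. Thus $\Gamma_\perp\cdot h_k=(S\mathbf 1)_k\,\Gamma_\perp\cdot\bar w$, where $|\bar w|=\sqrt n\,|U|/K$. Also by symmetry, $\mathbf 1$ is an eigenvector of $\langle rr^\top\rangle$, so that
$$\langle|Sr|^2\rangle\ge\langle\bar r^2\rangle|S\mathbf 1|^2\ge|\Gamma|^2|S\mathbf 1|^2 .$$
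The contribution of $\Gamma_\perp$ is therefore at most
$$\frac{4|U|}{K}\sqrt E\,\|z\|\le\frac16E+\frac{C\epsilon}{K^2}\|z\|^2 .$$
The multiples of $E$ and of $\langle\delta\Delta^2\rangle$ cancel in (11), which proves the lemma. ∎

### B.3 The area under the learning curve controls the total growth

Let $m(\alpha)$ be the path of Lemma 1, and let $\bar m$ be its average over permutations of the units. Put $\operatorname{as}(m)=\max_{k<l}|m-m^{(kl)}|$, where $m^{(kl)}$ has units $k$ and $l$ exchanged. Then $|m-\bar m|\le C_K\operatorname{as}(m)$.

For the rest of Appendix B, we take $\alpha\le K^3\log N$ and evaluate $\epsilon,n,q,\omega$ and the other symmetric quantities at $\bar m$. Since $F$ commutes with permutations,
$$\bar m'=F(\bar m,\eta)+O\big(\operatorname{as}(m)\operatorname{polylog}N+N^{-0.48}\big). \tag{13}$$

**Lemma 5.** *On any interval where $\operatorname{as}(m)\le N^{-0.001}$,*
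$$\int\omega\,d\alpha\le\frac{C}{K^2}\int\epsilon\,d\alpha+o(\log N).$$

*Proof.* The errors from (13) integrate to $o(1)$, and we omit them. By Lemma 3(b,d),
$$n'=-2\eta\langle r_1\lambda_1\rangle+\eta^2\langle r_1^2\rangle\ge\frac{\epsilon}{\sqrt n}\Big(c\eta^2-\frac{C\eta}K\Big)\ge\frac c2\,\frac{\eta^2\epsilon}{\sqrt n}-\frac{C'\epsilon}{K^2}.$$
Lemma 1 gives $n=O(\log^{2/3}N)$. Integrating therefore bounds the second term of $\omega$.

For the third term, let $\ell=Ka_j-\frac12$. We have $a_j=R_{1j}/\sqrt{2n}$ and $R_{1j}'=-\eta\,\Gamma\cdot B_j$. Lemma 3 also gives $|n'|\le C(\epsilon/K^2+\eta^2\epsilon/\sqrt n)$. Together with (12), these yield
$$\frac{\ell'}K=-\frac{2\eta}{\pi n}\,\ell+O\Big(\frac\epsilon{K^2}+\frac{\eta^2\epsilon}{\sqrt n}\Big).$$
Multiply by the sign of $\ell$, integrate, and use $|\ell|\le K$. ∎

**Lemma 6.** *There is $c_1=c_1(M,\sigma)>0$ with the following property. If $\operatorname{as}(m(\alpha_0))\le N^{-0.47}$, then $\operatorname{as}(m(\alpha))\le N^{-0.001}$ for as long as $\int_{\alpha_0}^\alpha\epsilon\le c_1K^2\log N$.*

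*Proof.* We argue by continuity, assuming the conclusion up to the current time and then improving it. By Lemma 5, a small $c_1$ ensures that $\exp(C\int\omega)\le N^{0.001}$ for each constant $C$ below.

*Case 1: $q(\alpha_0)\ge N^{-0.01}$.* Work while $q\ge N^{-0.02}$ and $\operatorname{as}(m)\le N^{-1/4}$. Integration by parts gives
$$\langle(v\cdot r)(v\cdot\xi)\rangle=q\,\big(\langle(v\cdot\mathbf g')^2\rangle+\langle\Delta g''(\lambda_1)\rangle\big).$$
The first average on the right is at most $q$, since $|g''|\le1$. The second equals $-\langle r_1\lambda_1\rangle$, since $g''(t)=-tg'(t)$. By (3), (13) and Lemma 3(b), we get $q'\ge-3q^2-C\omega q$. Gronwall's inequality for $1/q$ then gives $q\ge\frac12N^{-0.011}$.

For $z=m-m^{(12)}$, Taylor expansion gives $z'=D_mF(\bar m,\eta)z+O(N^{-0.47})$. Lemma 4, together with (10) and (13), yields
$$\|z\|'\le(C\omega+N^{-0.2})\|z\|+N^{-0.45},\qquad\|z(\alpha_0)\|\le N^{-0.45}.$$
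Hence $|z|\le N^{-0.44}$. The same holds for every transposition, so both working assumptions persist.

*Case 2: $q(\alpha_0)<N^{-0.01}$.* Realise $m$ by vectors $w_k$. At time $\alpha_0$, every difference $d=w_k-w_l$ has $|d|^2=O(N^{-0.01})$. Work while all $|d|^2\le N^{-0.005}$, which implies $\operatorname{as}(m)\le N^{-0.002}$.

Let $\chi$ be the divided difference of $g'$ at $\lambda_k,\lambda_l$. Then $r_k-r_l=(\Delta-\zeta)\chi\,d\cdot x$, and
$$(|d|^2)'=-2\eta\langle\Delta\chi\,(d\cdot x)^2\rangle+\eta^2\langle(\Delta-\zeta)^2\chi^2(d\cdot x)^2\rangle+O(N^{-0.47}).$$
Inside $\Delta$ and $\chi$, replace every unit by $\bar w$. This costs $O(N^{-0.002})|d|^2$. The resulting state is symmetric and lies within $N^{-0.002}$ of $\bar m$. It has $\sqrt{\rho_0}=|U|/K\le C\sqrt\epsilon/K$ and $|\Gamma|\le C\sqrt\epsilon$. Lemma 3(c,d) therefore gives
$$(|d|^2)'\le(C\omega+N^{-0.001})|d|^2+O(N^{-0.47}).$$
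Thus $|d|^2=O(N^{-0.009})$, and the working assumption persists. ∎

### B.4 Proof of Theorem 1

While $\operatorname{as}(m)\le N^{-0.001}$, the error of SGD is $\epsilon+o(1)$. By Lemma 3(a), it then exceeds $\max(\bar\epsilon,\epsilon_{\rm lin}/2)$ for $K\ge K_0$. Initially $\operatorname{as}(m)\le N^{-0.48}$ with probability tending to one.

**(a)** Apply Lemma 6 with $\alpha_0=0$. The integral of $\epsilon$ reaches $c_1K^2\log N$ before time $K^3\log N$, and before the error falls to $\bar\epsilon$. Multiplying by $N$ proves the claim.

**(b)** Let $\eta\le1/K$. We first show that there is $\tau_0=O_K(1)$ such that
$$\epsilon\le C\quad\text{for }\tau\ge\tau_0,\text{ as long as }\operatorname{as}(m)\le N^{-0.001}. \tag{14}$$
We again omit errors that integrate to $o(1)$.

By (5) and (7), $K\langle r_1\lambda_1\rangle\ge(1.8\,\epsilon-C)/n$. Also $\langle r_1^2\rangle\le\frac2\pi(2\epsilon+\sigma^2)$. While $n\le2.5$, it follows that
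$$n'\le-\frac\eta K\Big(\frac\epsilon{10}-C\Big).$$
By Lemma 3(a), $n'\le-\eta/K$ whenever $K\rho_0^3$ exceeds a suitable constant. Since $n(0)\le2+o(1)$, the bound $n\le2.5$ persists, and $K\rho_0^3\le C$ for $\tau\ge2K$.

From then on, $\sum_{i\ge3}c_i|T_i|^2\le C+C\rho_0^2|U|^2$, so (4) gives $\pi\epsilon\le1.1\,|U|^2+C$. Let $W=\sum_kw_k=\sqrt n\,U$. Since $|U|/K\le\sqrt{\rho_0}\le CK^{-1/6}$, Lemma 3(b) gives $\Gamma\cdot W\ge\frac{1.8}\pi|U|^2-C$. Consequently
$$(|W|^2)'=-2\eta K\,\Gamma\cdot W+\eta^2K^2\langle\bar r^2\rangle\le-\eta K\big(\tfrac12|U|^2-C\big).$$
After a further increase of $\tau$ by $O_K(1)$ we have $|U|\le C$, and (14) follows from Lemma 3(a).

While $\tau\le\tau_0$, the state is bounded by $C_K$ because of (8). Hence $F$ has Lipschitz constant $C_K\eta$, and Gronwall's inequality gives $\operatorname{as}(m)\le N^{-0.47}$. If $\tau$ has not reached $\tau_0$ by time $K^2\log N$, we are done. Otherwise, apply Lemma 6 from the time at which it does. By (14), the asymmetry stays small for a further time $(c_1/C)K^2\log N$. ∎

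## C Proof of the upper bound

Throughout this appendix $M=1$, $B=B_1$ and $b=1/\sqrt2$. We show that the schedule brings the units close to distinct multiples of $B$. The following auxiliary lemma handles the descent from there.

### C.1 Gradient flow along the teacher's direction

**Lemma 7.** *Suppose $w_k=R_kB$, with distinct $R_k$ and $\epsilon<1/6$. Then $\epsilon\to0$ under gradient flow.*

*Proof.* We treat the $u_k$ as scalars. By (5), the flow is $\dot R_k=f(R_k)$, where
$$f(R)=-\langle\Delta\,\nu g'(R\nu)\rangle=-\frac{2H(u(R))}{\pi(1+R^2)^{3/2}},\qquad H(u)=\sum_lu_l\psi(uu_l)-b\psi(ub).$$
The function $f$ is even. Both $f$ and $f'$ are bounded and vanish at infinity, uniformly in the state. The $R_k$ remain distinct, and
$$\frac{d}{d\tau}\sum_{k<l}\log|R_k-R_l|=\Psi:=\sum_{k<l}\frac{f(R_k)-f(R_l)}{R_k-R_l}.$$
Regard the state as a point $(u_k)\in[-1,1]^K$, where $u_k=\pm1$ stands for the output $\pm\operatorname{sign}\nu$. Then $\epsilon$, $f(R_k)$ and $\Psi$ extend continuously to this cube. A term of $\Psi$ equals $f'(R_k)$ when $R_k=R_l$, and it vanishes when either argument is infinite.

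By (7), $\frac{d}{d\tau}\sum_k(1+R_k^2)^2=-\frac8\pi\sum_ku_kH(u_k)\le C-J$. Hence the $R_k$ grow at most polynomially, and the time averages of $J$ are bounded.

Suppose that $\epsilon$ decreases to $\epsilon_\infty\in(0,1/6)$. Let $\mathfrak m$ be a weak subsequential limit of the time-averaged law of the state. Polynomial growth gives $\int\Psi\,d\mathfrak m\le0$. At $\mathfrak m$-almost every point the following hold:

- $\epsilon=\epsilon_\infty$.
- All $f(R_k)=0$, because $\int\sum_kf(R_k)^2\,d\tau<\infty$.
- $J<\infty$, by lower semicontinuity. Since $\sum_iic_i=\infty$, the units at $+1$ and $-1$ are equal in number and cancel.

We obtain a contradiction by showing that $\Psi>0$ at every such point.

Let $d$ be the number of distinct values of $|u_k|$ in $[0,1)$. We have $d\ge1$, since the zero function has error $1/6$. Each of these values is a zero of $H$. Moreover
$$H(u)=\int_0^1\frac{E(t)\,dt}{(1-u^2t^2)^{3/2}},\qquad E(t)=\sum_k\operatorname{sign}(u_k)\mathbf 1_{t<|u_k|}-\mathbf 1_{t<b},\qquad\int_0^1EH=\pi\epsilon>0 .$$

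As a function of $u^2\in[0,1)$, $H$ has at most as many zeros, counted with multiplicity, as $E$ has sign changes. This is the classical variation-diminishing property [16], and it has a short proof here. Suppose $E$ changes sign at $t_0$ and the kernel has exponent $\beta$. Multiply by $(1-u^2t_0^2)^\beta$ and differentiate in $u^2$. Up to a positive factor, this replaces $\beta$ by $\beta+1$ and $E$ by $(t^2-t_0^2)E$, which has one sign change fewer. Rolle's theorem and induction give the bound.

So $E$ has at least $d$ sign changes. But it has at most $d+1$ jumps in $(0,1)$, and it vanishes near $1$. It must therefore have exactly $d+1$ jumps, and all but the last must pass between strictly opposite signs. Since $E$ is integer-valued, those jumps have size at least two. The last jump is then the unit jump at $b$.

The $d$ values are thus the only zeros of $H$, and they are simple. The product $EH$ therefore has constant sign, which is positive.

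Consider one of the $d$ values, with $k_+$ units at $R>0$ and $k_-$ units at $-R$. There $E$ jumps by $k_--k_+$. Hence $|k_+-k_-|\ge2$, and $f'(R)$ has the sign of $k_+-k_-$. These units contribute $f'(R)\big[\binom{k_+}2-\binom{k_-}2\big]>0$ to $\Psi$. Pairs at different positions contribute zero, so $\Psi>0$. ∎

### C.2 Dynamics of nearly identical units

Put $W=\sum_kw_k$ and $d_k=w_k-W/K$. Let $W_\perp$ be the part of $W$ orthogonal to $B$, and define
$$X_k=B\cdot d_k,\qquad Y_k=W_\perp\cdot d_k,\qquad Z_k=(X_k,Y_k),\qquad s=N^{-3/2}.$$
A dot denotes the conditional mean increment per unit of $\tau$. We choose a small $\theta>0$, then $\gamma$ small, then $K$ large, and then $h_0=h_0(K)$ small. We work while $|W|\le2$ and $V\le h_0^2$.

Let $\bar\lambda=W\cdot x/K$ and $\Delta_0=Kg(\bar\lambda)-g(\nu)$. Since $\sum_kd_k=0$, Taylor expansion gives, in each fixed $L^p$,
$$\bar r=(\Delta_0-\zeta)g'(\bar\lambda)+O_K(V),\qquad r_k-\bar r=(\Delta_0-\zeta)g''(\bar\lambda)\,d_k\cdot x+O_K(V),$$
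$$\Delta_0=g'(0)\,W\cdot x-g(\nu)+O(K^{-2}),\quad g'(\bar\lambda)=g'(0)+O(K^{-2}),\quad g''(\bar\lambda)=-g'(0)\bar\lambda+O(K^{-3}).$$
The last three expansions may be differentiated in $W\cdot x$. We also use
$$g'(0)^2=\frac2\pi,\qquad \langle g(\nu)\nu\rangle=\frac{g'(0)}{\sqrt2},\qquad \langle g(\nu)(\nu^3-3\nu)\rangle=-\frac{g'(0)}{2\sqrt2}.$$

*The mean.* For $\varrho=B\cdot W$ and $p=|W_\perp|^2$ we obtain
$$\dot\varrho=-\frac{2K}\pi(\varrho-b)+O(1/K)+O_K(V),\qquad \dot p\le-Kp+C\eta K^2+O_K(V). \tag{15}$$
Initially $W=o(1)$. By Lemma 1, $|W|$ stays below $2$, and $|W-bB|\le\theta$ once $\tau$ exceeds some $\tau_0=O_K(1)$.

*The differences.* Integration by parts gives $\dot Z_k=LZ_k+O_K(V+N^{-2})$. The $2\times2$ matrix $L$ depends only on $W$ and $\eta$. Its entries satisfy
$$L_{11},L_{12},L_{21}=O(1/K),\qquad L_{22}=-2K/\pi+O(1/K).$$
The large entry comes from the term $-K\langle\bar r\,d_{k\perp}\cdot x\rangle$ in $\dot Y_k$. Every other term contains the factor $g''(\bar\lambda)$. For $\tau\ge\tau_0$, evaluation at $W=bB$ gives
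$$L_{11}=-\langle\Delta_0g''(\bar\lambda)\nu^2\rangle=\frac1K\Big(\frac1{2\pi}+O(\theta)\Big),\qquad\langle\Delta_0g''(\bar\lambda)\rangle=O(\theta/K). \tag{16}$$

Integrating by parts twice gives $\langle\Delta_0g''(\bar\lambda)(d_k\cdot x)^2\rangle=\langle\Delta_0g''(\bar\lambda)\rangle|d_k|^2+O_K(|Z_k|^2)$. The other terms of $\dot V$ are $O(\eta V/K^2)+O_K(V^{3/2})$. Hence
$$\dot V\le\frac{V}{100K}+C_K|Z|^2\qquad(\tau\ge\tau_0), \tag{17}$$
and $\dot V\le C_KV$ before $\tau_0$. One-step increments of $Z$ and $V$ have conditional $L^2$ norms $O_K(\eta\sqrt V/N)$ and $O_K(\eta V/N)$, respectively.

*The propagator.* Let $\Phi_{\mu,\mu'}$ be the product of the matrices $I+\eta L/N$ from step $\mu'$ to step $\mu$. Because $L_{22}$ is large and negative, these matrices preserve both cones $\{|Y|\le\theta X\}$ and $\{|Y|\le2\theta X\}$. We may thus write
$$\Phi_{\mu,0}(1,0)=\Lambda_\mu(1,y_\mu),\qquad|y_\mu|\le\theta .$$
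Per unit of $\tau$, $\log\Lambda$ changes by $O(1/K)$. By (16), it increases by at least $1/(8K)$ after $\tau_0$. If $|v|\le\theta/3$, both vectors $(1,y_{\mu'})\pm v$ lie in the larger cone, and so do their images. This gives
$$|\Phi_{\mu,\mu'}|\le C_K\Lambda_\mu/\Lambda_{\mu'}. \tag{18}$$

### C.3 Proof of Theorem 2

The vector $X(0)/s$ is standard Gaussian on the hyperplane $\sum_kX_k=0$. Up to an arbitrarily small probability, it lies in a compact set $\mathcal K$ of vectors with distinct entries. With high probability, $|Y(0)|$ and $V(0)$ are $O(N^{-2})$. We condition on such initial weights and let $C_K$ depend on $\mathcal K$.

For a small fixed $h>0$, let $T_h$ be the first step at which $s\Lambda\ge h$. We stop at $T_h$, or earlier if $V>h_0^2$ or $|Z|>(1+2\max_{\mathcal K}|\cdot|)\,s\Lambda$. The growth of $\Lambda$ gives $\tau\le13K\log N$ up to this time.

**The spread stays small.** Let $D=N^{-2}e^{\tau/(50K)}+s^2\Lambda^2$. By (17), the drift of $V/D$ after $\tau_0$ is at most $-(V/D)/(100K)+C_K$. While $V/D$ is bounded, its martingale part is $o(1)$ by Doob's inequality. Hence $V\le C_KD$ with probability tending to one. Since $e^{\tau/(8K)}\le C_K\Lambda\le C_K/s$, we obtain
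$$V\le C_KD\le C_Ks^2\Lambda^2+N^{-1}. \tag{19}$$

**The overlaps stay distinct.** Apply variation of constants to $Z_k/\Lambda$. By (18), the remainder in the drift contributes at most
$$C_K\int\frac D\Lambda\,d\tau\le C_K(N^{-2}+hs).$$

For the noise, divide each martingale increment of $Z$ by the next value of $\Lambda$, which is predictable. Let $\mathcal M_\tau$ be the sum of these increments from $\tau$ until the stop. Then
$$\mathbb E|\mathcal M_\tau|^2\le\frac{C_K}N\,\mathbb E\int_\tau^{\rm stop}\frac{\eta D}{\Lambda^2}\,d\tau'\le C_Ks^2\,\mathbb E\int_\tau^{13K\log N}\eta\Big(e^{-\tau'/(5K)}+\frac1N\Big)d\tau' .$$
The first stage has $\eta=o(1)$ up to a diverging value of $\tau'$. Therefore
$$\big(\mathbb E|\mathcal M_\tau|^2\big)^{1/2}\le o(s)\,\big(e^{-\tau/(20K)}+1/\log N\big).$$
The matrices $\Phi_{\mu,\mu'}\Lambda_{\mu'}/\Lambda_\mu$ are bounded and change by $O_K(\eta/N)$ per step in $\mu'$. Summation by parts bounds the noise term, uniformly in $\mu$, by $C_K(\sup_\tau|\mathcal M_\tau|+\int|\mathcal M_\tau|\,d\tau)$. By Doob's and Markov's inequalities, this is $o(s)$ in probability. Thus
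$$Z_k/\Lambda_\mu=X_k(0)\,(1,y_\mu)+O_K(hs)+o(s). \tag{20}$$

For small $h$, (19) and (20) exclude the two earlier stops. At $T_h$, the overlaps $R_k$ are separated by a positive amount independent of $N$, and $\epsilon\le\epsilon_{\rm lin}+O(\theta)+O_K(h_0^2)<1/10$.

The same estimates, with $V\ge|X|^2$, show that the third stage begins when $s\Lambda$ is of order $(\log N)^{-1/2}$. For any fixed $h'\le h$, the increase of $\tau$ from then until $T_{h'}$ diverges and is $O(\log\log N)$.

**The units become collinear.** By (15) and (19), at $T_{h'}$ we have $\operatorname{tr}\Pi\le V+p/K\le C_Kh'^2+o(1)$. Between $T_{h'}$ and $T_h$, (16) gives
$$\langle r\cdot\xi\rangle=\langle\mathbf g'^\top\Pi\,\mathbf g'\rangle+\sum_k\langle\Delta g''(\lambda_k)\rangle\Pi_{kk}\ge-\frac{\operatorname{tr}\Pi}{100K}.$$
On this interval $\eta=o(1)$, and $\tau$ increases by at most $8K\log(h/h')+o(1)$. By (3) and Lemma 1,
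$$\operatorname{tr}\Pi(T_h)\le C_Kh'^2(h/h')^{4/25}+o(1).$$
Since $h'$ is arbitrary, $\Pi(T_h)\to0$ in probability.

**The final descent.** The state at $T_h$ is within $o(1)$ of a compact set of states covered by Lemma 7. By compactness, continuous dependence on initial data and monotonicity of the error, gradient flow brings a neighbourhood of this set below $\bar\epsilon/2$ within a fixed time. Since $\eta=o(1)$, Lemma 1 and Gronwall's inequality show that SGD reaches $\bar\epsilon$ after a bounded further increase of $\tau$.

**Counting samples and error.** The second stage takes at most $13\gamma^{-1}K^2N\log N$ steps, during which $\epsilon\le C$. The other two stages take $O(N\sqrt{\log N}\,\log\log N)=o(N\log N)$ steps, during which $\epsilon\le(K+1)^2/2$. This proves both bounds. Neither the schedule nor the final constant depends on $\mathcal K$ or $h$, so the probability of failure tends to zero. ∎
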